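# Total Anarchy: The Inefficiency of Selfish Routing Summed over All Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much inefficiency selfish routing can accumulate in a fixed network when all demands are scaled by a common factor $\lambda$. The *total anarchy* of the network is $\int_0^\infty\ln\mathrm{PoA}(\lambda)\,d\lambda/\lambda$, where PoA is the price of anarchy. For travel times $b_e+a_ex^p$ with non-negative coefficients and a common exponent, we show that it is at most $\kappa_pd$. Here $d$ is the dimension of the multi-commodity flow polytope and
$$\kappa_p=\mathrm{Li}_2\Big(\frac p{p+1}\Big)-\frac{\ln^2(p+1)}{2p}<\frac{\pi^2}6 .$$
For every acyclic single-commodity network whose $n$ vertices and $m$ edges all lie on source–sink paths, the supremum over the coefficients is exactly $\kappa_p(m-n+1)$. For $k$ commodities and continuous, non-decreasing, piecewise linear travel times with $K$ pieces in total, the corresponding integral of $1-1/\mathrm{PoA}$ is at most $40kK$. For one commodity and polynomials with non-negative coefficients, the worst total anarchy is $\Theta(m)$ in degrees one and two, $\Theta(m^{3/2})$ in degree three, and $O(m^2)$ in every fixed degree. None of these bounds depends on the coefficients.

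**Keywords:** Wardrop equilibrium • price of anarchy • parametric flow • cycle rank • dilogarithm

## 1. Introduction

This paper studies the price of anarchy of a network as a function of its demand. We are given a connected directed graph with $n$ vertices and $m$ edges, a travel time function $f_e$ for every edge, and $k$ commodities with demands $q_1,\dots,q_k$. For $\lambda>0$, let $\mathrm{Eq}(\lambda)$ be the total travel time of a Wardrop equilibrium for the demands $\lambda q_1,\dots,\lambda q_k$. Let $\mathrm{Opt}(\lambda)$ be the least total travel time for these demands, and let $\mathrm{PoA}=\mathrm{Eq}/\mathrm{Opt}$. We are interested in the *total anarchy*
$$\mathcal A:=\int_0^\infty\ln\mathrm{PoA}(\lambda)\,\frac{d\lambda}{\lambda}.\tag{1}$$
This is the area under the price of anarchy in a doubly logarithmic plot. It does not depend on the units of flow or time. It also limits how many demands can be bad. Define the *logarithmic length* of a set $S\subseteq(0,\infty)$ as $\int_Sd\lambda/\lambda$. Then the demands with $\mathrm{PoA}(\lambda)\ge\varrho>1$ have logarithmic length at most $\mathcal A/\ln\varrho$.

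In road networks, the price of anarchy is observed to start at one, pass through a number of peaks, and return to one (O'Hare et al. [8], Youn et al. [13]). Klimm and Warode [7] give algorithms that compute the underlying flows exactly for piecewise linear travel times. They also show that the equilibrium can change its support exponentially often, even for affine travel times. An analysis that proceeds piece by piece therefore leaves room for exponentially many episodes of inefficiency. We ask how much inefficiency a network of given size can actually accumulate.

### 1.1. Our Results

Our main result concerns travel times $f_e(x)=b_e+a_ex^p$ with $a_e,b_e\ge0$ and a common exponent $p>0$. This class contains the affine functions and the standard functions of the Bureau of Public Roads, which have $p=4$. Let $d\le k(m-n+1)$ be the dimension of the polytope of feasible flows, and let $\mathrm{Li}_2(z)=\sum_{i\ge1}z^i/i^2$. Theorem 1 states that
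$$\mathcal A\le\kappa_p\,d,\qquad\text{where}\quad\kappa_p:=\mathrm{Li}_2\Big(\frac p{p+1}\Big)-\frac{\ln^2(p+1)}{2p}.$$
The constant $\kappa_p$ is the total anarchy of Pigou's network with two edges. For example, $\kappa_1=\pi^2/12-\ln^22\approx0.342$ and $\kappa_4\approx0.751$. The worst price of anarchy at a single demand is unbounded in $p$, but $\kappa_p$ stays below $\pi^2/6$.

The bound is sharp for each acyclic single-commodity network whose vertices and edges all lie on source–sink paths. The supremum of $\mathcal A$ over the coefficients is then $\kappa_p(m-n+1)$ (Theorem 2). Thus each independent cycle accounts for exactly one Pigou network, however the cycles are arranged. The $j$th nested Braess graph of [7] has at least $2^{j+1}$ different equilibrium supports, yet its total anarchy is below $0.69j$.

We then turn to continuous, non-decreasing, piecewise linear travel times, for which the price of anarchy is unbounded. The share of the equilibrium travel time that coordination could save is $1-1/\mathrm{PoA}$. With $K$ linear pieces in total, its integral against $d\lambda/\lambda$ is at most $40kK$ (Theorem 3).

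Finally, we consider polynomials with non-negative coefficients. A linear bound still holds in degree two, but it fails in degree three, where the worst case for one commodity is $\Theta(m^{3/2})$ (Theorems 4 and 5). Table 1 gives an overview.

**Table 1.** Bounds on the worst total anarchy. The second row refers to the integral of $1-1/\mathrm{PoA}$. Hidden constants depend only on the degree.

| Travel times | Upper bound, $k$ commodities | Lower bound, one commodity |
|---|---|---|
| $b_e+a_ex^p$ | $\kappa_pd\le\kappa_pk(m-n+1)$ | $\kappa_p(m-n+1)$ |
| Piecewise linear | $40kK$ | $\Omega(K)$ |
| Degree at most 2 | $O(km)$ | $\Omega(m)$ |
| Degree at most 3 | $O((km)^{3/2})$ | $\Omega(m^{3/2})$ |
| Degree at most $p$, $p\ge4$ | $O((km)^2)$ | $\Omega(m^{3/2})$ |

For a common integer exponent, we also show that the demands with $\mathrm{PoA}\ge1+\varepsilon$ have logarithmic length $O(km\log(2/\varepsilon))$. This is the right order for one commodity and small $\varepsilon$ (Corollary 2). We do not close the gap in the last row of the table, and we do not determine the best dependence on $k$ for a fixed graph.

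### 1.2. Related Work

At a single demand, the worst price of anarchy is $4/3$ for affine travel times (Roughgarden and Tardos [10]) and $\Theta(p/\ln p)$ for polynomials of degree $p$. It is attained on two parallel edges (Roughgarden [9]).

The closest earlier results concern the two ends of the demand range. Colini-Baldeschi et al. [3] show that the price of anarchy tends to one in light and heavy traffic for polynomial travel times; see also Wu et al. [12]. The power-law rates in [3] imply that (1) is finite for each such network, with a bound that depends on the coefficients. Our bounds are uniform in the coefficients and cover the intermediate demands. Some restriction on the travel times is necessary: an example in [3] with three smooth convex functions has $\mathcal A=\infty$.

For intermediate demands, O'Hare et al. [8] and Cominetti et al. [4] relate the shape of the curve to changes in the set of shortest paths. Wang et al. [11] study its regularity when the demands vary independently. We use two facts from this literature: the formula for the derivative of the potential in Lemma 1(i), and the scaling law (3). Friedman [6] bounds the price of anarchy at most demands of an interval in terms of the growth of the equilibrium cost across that interval. Benita et al. [2] give bounds at a single demand in terms of ratios of free-flow times. A parameter of this kind appears in Corollary 1.

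Section 5 is related to monotone paths in arrangements of $N$ lines with four slopes. A construction of Sharir gives such paths with $\Omega(N^{3/2})$ turns, and Dumitrescu [5] proves that this is optimal. Our upper bound for cubics is a continuous counterpart of that result. Our lower bound adapts Sharir's idea of crossing bundles of parallel lines. Both proofs are self-contained.

## 2. Preliminaries

Let $G=(V,E)$ be a connected directed graph, possibly with parallel edges. Commodity $j$ has a demand $q_j>0$ and a non-empty set $\mathcal P_j$ of admissible paths between two distinct vertices. Unless stated otherwise, all simple paths between them are admissible. The *flow polytope* is
$$X:=\prod_{j=1}^kq_j\operatorname{conv}\{\mathbf 1_P:P\in\mathcal P_j\}\subseteq\mathbb R^{mk},\qquad d:=\dim X .$$
Two flows of one commodity differ by a circulation, so $d\le k(m-n+1)$. A flow for the parameter $\lambda$ is a vector $\mathbf x=(x_{e,j})\in\lambda X$, and we write $x_e=\sum_jx_{e,j}$. Theorems 1, 3 and 4 use paths only as subsets of $E$, so they hold for all non-atomic congestion games.

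Each $f_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous and non-decreasing. With $F_e(x)=\int_0^xf_e$, define
$$\Phi(\lambda):=\min_{\mathbf x\in\lambda X}\sum_eF_e(x_e),\qquad\mathrm{Opt}(\lambda):=\min_{\mathbf x\in\lambda X}\sum_ex_ef_e(x_e).$$
We assume throughout that $\mathrm{Opt}(\lambda)>0$ for all $\lambda>0$. Equivalently, $\Phi(\lambda)>0$ for all $\lambda>0$.

The Wardrop equilibria are the minimizers in the definition of $\Phi$ (Beckmann et al. [1]). For an equilibrium $\mathbf x$, let $\ell_j$ be the length of a shortest path in $\mathcal P_j$ with respect to the lengths $f_e(x_e)$. If $x_{e,j}>0$, then $e$ lies on such a shortest path. Hence
$$\mathrm{Eq}(\lambda)=\sum_ex_ef_e(x_e)=\lambda L(\lambda),\qquad\text{where}\quad L(\lambda):=\sum_jq_j\ell_j .$$
Clearly $\Phi\le\mathrm{Opt}\le\mathrm{Eq}$. We set $\beta:=\mathrm{Eq}/\Phi$, so that $1\le\mathrm{PoA}\le\beta$.

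We often regard these quantities as functions of $u=\ln\lambda$. A dot denotes the derivative with respect to $u$, and integrals without limits range over $\mathbb R$.

**Lemma 1.**

(i) *The function $\Phi$ is convex and continuously differentiable, with $\Phi'=L$. In particular, $\dot\Phi/\Phi=\beta$.*

(ii) *If every $f_e$ is a finite non-negative combination of powers $x^r$ with $0\le r\le p$, then $\beta\le p+1$, and $\beta$ is a $p(p+1)$-Lipschitz function of $u$.*

**Proof.** The set $\{(\lambda,\mathbf x):\mathbf x\in\lambda X\}$ and the objective are convex, so $\Phi$ is convex. Let $\mathbf x$ be an equilibrium for $\lambda$. The differentiable function $z\mapsto\sum_eF_e(zx_e/\lambda)$ lies above $\Phi$ and touches it at $z=\lambda$, where its derivative is $L(\lambda)$. Hence $L(\lambda)$ is the only subgradient of $\Phi$ at $\lambda$. A differentiable convex function is continuously differentiable, which proves (i).

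In (ii), $xf_e(x)\le(p+1)F_e(x)$ gives $\beta\le p+1$. For fixed $\mathbf y\in X$, the function $u\mapsto\ln\sum_eF_e(\mathrm e^uy_e)$ is the logarithm of a positive combination of exponentials with rates in $[1,p+1]$. Its second derivative is a variance of these rates and is at most $p^2/4$. Thus $\ln\Phi-p^2u^2/8$ is a minimum of concave functions, and $\beta$ increases at rate at most $p^2/4$.

On the other hand, $\ln\beta=\ln L-\ln(\Phi/\lambda)$. Here $L$ is non-decreasing, and $\ln(\Phi/\lambda)$ has derivative $\beta-1\le p$. So $\beta$ decreases at rate at most $p(p+1)$. □

**Lemma 2.** *If the functions $\Phi_i$ and $\mathrm{Opt}_i$ of a sequence of networks converge pointwise to the functions $\Phi$ and $\mathrm{Opt}$ of a network, then $\mathrm{PoA}_i\to\mathrm{PoA}$ pointwise and $\mathcal A\le\liminf_i\mathcal A_i$.*

**Proof.** By convexity, $\Phi_i'(\lambda)$ lies between the left and right difference quotients of $\Phi_i$. Since $\Phi$ is differentiable, it follows that $\Phi_i'(\lambda)\to\Phi'(\lambda)$. Thus $\mathrm{Eq}_i\to\mathrm{Eq}$, and Fatou's lemma gives the last claim. □

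### 2.1. Pigou's Network

For $p>0$, we write $h:=\ln(p+1)/p$.

**Example 1.** Consider two parallel edges with travel times $1$ and $x^p$, and let $q_1=1$. Then $\mathrm{Eq}(\lambda)=\lambda\min\{1,\lambda^p\}$. The optimum sends $\min\{\lambda,\mathrm e^{-h}\}$ along the second edge. Hence $\mathrm{PoA}(\lambda)=1$ for $\lambda\le\mathrm e^{-h}$, and otherwise
$$\ln\mathrm{PoA}(\lambda)=p\ln\min\{1,\lambda\}-\ln\Big(1-\frac p{p+1}\cdot\frac{\mathrm e^{-h}}\lambda\Big).\tag{2}$$
Over $\lambda\ge\mathrm e^{-h}$, the two terms contribute $-ph^2/2$ and $\mathrm{Li}_2(p/(p+1))$ to (1). So $\mathcal A=\kappa_p$.

### 2.2. Outline and Organization of the Paper

All upper bounds rest on one observation. A single term of a travel time function can carry a large share of the total cost only when it is of the same order as the prevailing travel time. If the ratio of the two moves monotonically with the demand, the term can be charged only a bounded amount. It does not matter how often its edge enters and leaves the support.

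Section 3 makes this accounting exact for a common exponent. Section 4 applies it to piecewise linear travel times. Section 5 treats polynomials, where monotonicity holds only for the lowest and the highest degree.

## 3. Travel Times with a Common Exponent

In this section $f_e(x)=b_e+a_ex^p$ with $a_e,b_e\ge0$ and real $p>0$.

### 3.1. Structure of the Total Anarchy

Since $\mathrm e^{hp}=p+1$, we have $F_e(\mathrm e^hx)=\mathrm e^hxf_e(x)$. This gives the scaling law
$$\mathrm{Opt}(\lambda)=\mathrm e^{-h}\,\Phi(\mathrm e^h\lambda).\tag{3}$$
Let $B(\mathbf x):=\sum_eb_ex_e$ be the free-flow part of the cost. For an equilibrium $\mathbf x$, let $\eta:=B(\mathbf x)/\mathrm{Eq}\in[0,1]$ be its share. From $\Phi=B(\mathbf x)+(\mathrm{Eq}-B(\mathbf x))/(p+1)$ we get
$$\beta=\frac{p+1}{1+p\eta}.\tag{4}$$
So $\eta$ depends only on $\lambda$. With $\beta$ given by (4), define $H:[0,1]\to\mathbb R$ by
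$$H(\eta):=\frac{\ln\beta}{\beta-1}-h\quad\text{for }\eta<1,\qquad H(1):=1-h .$$

**Lemma 3.** *The function $H$ is continuous, concave and non-decreasing, and $H(0)=0$. If $\eta,\eta_1,\dots,\eta_r\in[0,1]$ and $\eta\le\sum_i\eta_i$, then $H(\eta)\le\sum_iH(\eta_i)$.*

**Proof.** For $\eta=0$ we have $\beta=p+1$, so $H(0)=0$. The quantity $z=1/\beta$ is an increasing affine function of $\eta$, and
$$H(\eta)+h=\int_0^1\frac{dt}{1+t(\beta-1)}=\int_0^1\frac{z}{(1-t)z+t}\,dt .$$
Each integrand is concave and non-decreasing in $z$. Extended by the value $H(1)$ to $[1,\infty)$, the function $H$ remains concave and non-decreasing. As it vanishes at zero, it is subadditive. □

The next lemma expresses the total anarchy through the equilibrium alone. It replaces integration over the demand by integration over the travel time $L$.

**Lemma 4.** *If all $a_e$ and $b_e$ are positive, then*
$$\mathcal A=\int H(\eta)\,\frac{\dot L}L\,du-\kappa_p.\tag{5}$$
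*Moreover, $\int_0^1H(z)\,dz/z=\kappa_p$.*

**Proof.** By (3) and Lemma 1(i),
$$\ln\mathrm{PoA}=\ln\beta(u)-\int_0^h\big(\beta(u+z)-1\big)\,dz .$$
Let $R(u):=\int_0^h(h-z)\beta(u+z)\,dz$. Then $\dot R=\int_0^h\beta(u+z)\,dz-h\beta(u)$, and hence
$$\ln\mathrm{PoA}=\ln\beta-h(\beta-1)-\dot R=H(\eta)(\beta-1)-\dot R .$$
By Lemma 1(ii), $L=\beta\Phi/\lambda$ is locally Lipschitz, and $\beta-1=\dot L/L-\dot\beta/\beta$ almost everywhere. Therefore
$$\ln\mathrm{PoA}=H(\eta)\frac{\dot L}L-\Big(\frac{\ln\beta}{\beta-1}-h\Big)\frac{\dot\beta}\beta-\dot R .\tag{6}$$

All coefficients are positive. So the free-flow cost of any flow in $\lambda X$ is of order $\lambda$, and its remaining cost is of order $\lambda^{p+1}$. Thus $\beta\to1$ as $u\to-\infty$, and $\beta\to p+1$ as $u\to\infty$. It follows that $R(\infty)-R(-\infty)=ph^2/2$. The substitution $z=1-1/\beta$ gives
$$\int_1^{p+1}\Big(\frac{\ln\beta}{\beta-1}-h\Big)\frac{d\beta}\beta=\mathrm{Li}_2\Big(\frac p{p+1}\Big)-ph^2 .$$
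These two quantities add up to $\kappa_p$. Integrating (6) over $[-T,T]$ and letting $T\to\infty$ proves (5).

For the last claim, apply (5) to a single edge with travel time $1+x^p$ and $q_1=1$. There $\mathcal A=0$ and $\eta=1/L$, and $L$ increases from $1$ to $\infty$. □

### 3.2. The Upper Bound

We now show that $\eta$ is dominated by $d+1$ copies of the free-flow share of a single edge.

**Lemma 5.** *There are at most $d+1$ positive numbers $\theta_i$, independent of $\lambda$, such that for all $\lambda>0$,*
$$\eta\le\sum_{i:\ \theta_i\le L}\frac{\theta_i}L .$$

**Proof.** Let $S$ be the linear span of $X$, so $\dim S\le d+1$. On $S$, the functional $B$ is a non-negative combination of the coordinate functionals $y_{e,j}$. We apply Carathéodory's theorem for cones in the dual space of $S$. It gives a set $I$ of at most $d+1$ pairs $(e,j)$ and weights $w_{e,j}>0$ with
$$B(\mathbf y)=\sum_{(e,j)\in I}w_{e,j}\,y_{e,j}\qquad\text{for all }\mathbf y\in S.$$
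Put $\theta_{e,j}:=q_jw_{e,j}$.

Let $\mathbf x$ be an equilibrium for $\lambda$, and let $(e,j)\in I$ satisfy $x_{e,j}>0$. Choose a shortest path for every commodity such that the path of commodity $j$ contains $e$. Let $\mathbf y\in X$ route every commodity along its chosen path. The length of a path is at least its free-flow time, so
$$L\ge B(\mathbf y)\ge w_{e,j}\,y_{e,j}=\theta_{e,j}.$$
Since $\mathbf x\in S$ and $x_{e,j}\le\lambda q_j$, we obtain $B(\mathbf x)\le\lambda\sum_{\theta_{e,j}\le L}\theta_{e,j}$. Division by $\mathrm{Eq}=\lambda L$ completes the proof. □

**Theorem 1.** *Let $f_e(x)=b_e+a_ex^p$ with $a_e,b_e\ge0$ and a common exponent $p>0$. Then, for any number of commodities, $\mathcal A\le\kappa_pd$.*

**Proof.** Adding $\delta>0$ to all coefficients does not change $d$, and $\Phi$ and $\mathrm{Opt}$ are recovered as $\delta\to0$. By Lemma 2 we may therefore assume that all coefficients are positive. Since $L$ is non-decreasing, Lemmas 3 and 5 give
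$$\int H(\eta)\frac{\dot L}L\,du\le\sum_i\int_{\theta_i}^\infty H\Big(\frac{\theta_i}L\Big)\frac{dL}L=\sum_i\int_0^1H(z)\frac{dz}z\le(d+1)\kappa_p .$$
The claim follows from (5). □

The identity (5) also gives a bound that does not depend on the size of the network.

**Corollary 1.** *In the setting of Theorem 1, let $B_{\min}$ and $B_{\max}$ be the minimum and maximum of $B$ on $X$. If $B_{\min}>0$, then $\mathcal A\le(1-h)\ln(B_{\max}/B_{\min})$.*

**Proof.** As before, assume that all coefficients are positive. For an equilibrium $\mathbf x$, the flow $\mathbf y=\mathbf x/\lambda$ minimizes $\lambda^{-p}B(\mathbf y)+\sum_ea_ey_e^{p+1}/(p+1)$ over $X$. Adding the optimality inequalities for two values of $\lambda$ shows that $\eta L=B(\mathbf y)$ is non-decreasing.

Since $\eta$ goes from $1$ to $0$, Lemma 4 gives $\int_{-T}^TH(\eta)\,\dot\eta/\eta\,du\to-\kappa_p$. So (5) reads $\mathcal A=\int H(\eta)\,d\ln(\eta L)$, and $H\le1-h$ proves the claim. □

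### 3.3. Tightness for Every Acyclic Network

Our lower bounds make a network behave like two parallel edges at many widely separated demands. Consider one commodity with source $s$, sink $t$ and $q_1=1$. For a parameter $M>1$, let
$$f_e^M(x)=\sum_{r\in R_e}M^{c_{e,r}}x^r,$$
where $R_e\subseteq\mathbb R_{\ge0}$ is finite and possibly empty.

Fix a point $(\alpha,\omega)\in\mathbb R^2$. The *height* of the term $M^{c_{e,r}}x^r$ is $c_{e,r}+r\alpha$. An edge is *closed* if one of its terms has height above $\omega$, and *open* otherwise. We call $(\alpha,\omega)$ a *Pigou point of type $(r,r')$*, where $r<r'$, if two conditions hold:

1. Exactly two $s$–$t$ paths consist of open edges.
2. Each of these paths has exactly one term of height $\omega$, and the exponents of these two terms are $r$ and $r'$.

Write $\mathrm{PoA}_{r,r'}$ and $\mathcal A_{r,r'}$ for the quantities of two parallel edges with travel times $x^r$ and $x^{r'}$.

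**Lemma 6.** *At a Pigou point of type $(r,r')$, we have $\mathrm{PoA}_M(M^\alpha z)\to\mathrm{PoA}_{r,r'}(z)$ for every $z>0$ as $M\to\infty$. If there are $J$ such points with distinct first coordinates, then $\liminf_{M\to\infty}\mathcal A_M\ge J\mathcal A_{r,r'}$.*

**Proof.** Replace $f_e^M(x)$ by $M^{-\omega}f_e^M(M^\alpha x)$. This change of units turns the demand $M^\alpha z$ into $z$ and preserves the price of anarchy. Now every closed edge has a coefficient that tends to infinity. On the two open paths, the two distinguished terms have coefficient one, and all other coefficients tend to zero.

Routing along the two open paths shows that the limit superior of the minimum potential is at most the potential of the two-edge network. In particular, the minimizers have bounded potential, so their flow on closed edges tends to zero. Hence their flow on all other paths tends to zero. Dropping all terms except the two distinguished ones gives the matching bound on the limit inferior. The same argument applies to $\mathrm{Opt}$, and Lemma 2 proves the first claim.

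For fixed $T>1$ and large $M$, the $J$ intervals $[M^\alpha/T,M^\alpha T]$ are disjoint. Apply Fatou's lemma on each of them, and then let $T\to\infty$. □

**Theorem 2.** *Let $G$ be an acyclic single-commodity network in which every vertex and every edge lies on an $s$–$t$ path. For every $p>0$, the supremum of $\mathcal A$ over all travel times $b_e+a_ex^p$ with $a_e,b_e\ge0$ equals $\kappa_p(m-n+1)$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, we may rescale so that $q_1=1$. Order the outgoing edges of each vertex $v\ne t$, and let a pointer at $v$ mark the first of them. Following the pointers from $s$ gives the *current path*, which ends in $t$.

Call a vertex *exhausted* if it is $t$ or if its pointer marks its last edge. As long as the current path contains a vertex that is not exhausted, take the last such vertex and advance its pointer by one edge. We say that the previously marked edge is *abandoned*.

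We claim that this process exhausts every vertex. Call a vertex *finished* if all vertices reachable from it, including itself, are exhausted. We maintain the invariant that the head of every abandoned edge is finished. Given the invariant, suppose that all vertices on the pointer path from $w$ to $t$ are exhausted. Every edge leaving one of them is either abandoned or on that path. So backward induction along the path shows that $w$ is finished. This applies to the head of the next edge to be abandoned, which preserves the invariant. When the process stops, it applies to $s$, which proves the claim.

The process therefore makes $\sum_{v\ne t}(\operatorname{outdeg}(v)-1)=m-n+1$ steps. Suppose that step $i$ moves a pointer from $e_i^-$ to $e_i^+$. Give $e_i^+$ the term $M^i$, and give $e_i^-$ the term $M^{-i}x^p$. Every edge receives at most one term of each kind.

At the point $(\alpha,\omega)=(2i/p,\,i)$, the two terms from step $l$ have heights $l$ and $2i-l$. So the closed edges are those first marked after step $i$ and those abandoned before step $i$. The open edges are those marked just before step $i$, together with $e_i^+$. They form exactly two $s$–$t$ paths, one through $e_i^-$ and one through $e_i^+$. Only the two terms from step $i$ have height $i$.

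We have found $m-n+1$ Pigou points of type $(0,p)$. Lemma 6 and Example 1 complete the proof. □

By Lemma 2, the supremum does not change if all coefficients are required to be positive.

## 4. Piecewise Linear Travel Times

In this section the functions $f_e$ are non-negative, continuous, non-decreasing and piecewise linear, with $K$ pieces in total. We do not assume that they are convex.

Each $f_e$ is the sum of the constant $f_e(0)$ and of one *ramp*
$$x\mapsto a\,\big(\min\{x,\tau'\}-\tau\big)_+,\qquad a>0,\quad0\le\tau<\tau'\le\infty,$$
for each piece of positive slope. We subdivide the edges accordingly and ignore edges whose travel time is identically zero. This leaves at most $2K$ edges, each carrying a ramp or a positive constant.

Let $a_e,\tau_e,\tau_e'$ be the parameters of edge $e$, with $\tau_e=\tau_e'=0$ for a constant. Let $\bar f_e:=\sup f_e\in(0,\infty]$. Define
$$\sigma:=\sum_{(e,j):\ \tau_e>0}\min\Big\{\frac{\tau_e}{\lambda q_j},\frac{\lambda q_j}{\tau_e}\Big\},\qquad\chi:=\sum_{(e,j):\ q_j\bar f_e\le2L}\frac{q_j\bar f_e}L .$$
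The first quantity is small unless some demand is comparable to the start of a ramp. The second is small unless the travel time is comparable to the top of a ramp.

**Lemma 7.** *For every $\lambda>0$,*
$$-\sigma\le\frac2\beta-1\le\chi\qquad\text{and}\qquad1-\frac1{\mathrm{PoA}}\le\sigma+\chi .$$

**Proof.** Let $\mathbf x$ be an equilibrium, and put $\pi_e:=f_e(x_e)$. We first show that
$$\sum_e\tau_e\pi_e\le\sigma\,\mathrm{Eq}.\tag{7}$$
If $\tau_e\pi_e>0$, then $x_e>\tau_e$. Split $\tau_e\pi_e$ into the summands $\tau_e\pi_ex_{e,j}/x_e$ with $x_{e,j}>0$. Such a summand is at most $\tau_e\ell_j\le\mathrm{Eq}\cdot\tau_e/(\lambda q_j)$. It is also at most $\pi_e\lambda q_j\le\mathrm{Eq}\cdot\lambda q_j/\tau_e$, because $\tau_e\pi_e\le\mathrm{Eq}$. This proves (7).

A direct computation gives
$$2F_e(x)-xf_e(x)=\bar f_e\,(x-\tau_e')_+-\tau_ef_e(x),$$
where the first term on the right is zero if $\tau_e'=\infty$. Summed over the edges at $x=x_e$, the left side is $(2/\beta-1)\mathrm{Eq}$. The lower bound on $2/\beta-1$ now follows from (7). If $x_e>\tau_e'$ and $x_{e,j}>0$, then $q_j\bar f_e\le q_j\ell_j\le L$. Hence $\sum_e\bar f_e(x_e-\tau_e')_+\le\chi\,\mathrm{Eq}$, which gives the upper bound.

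For the last inequality, let $\mathbf y$ be an optimal flow for $\lambda$. Define prices
$$w_{e,j}:=\begin{cases}\bar f_e&\text{if }y_e>\tau_e'\text{ and }q_j\bar f_e>2L,\\2\pi_e&\text{otherwise.}\end{cases}$$
In the first case $w_{e,j}>2\ell_j$. So every path of commodity $j$ has price at least $2\ell_j$, and therefore
$$2\,\mathrm{Eq}-\mathrm{Opt}\le\sum_eD_e,\qquad\text{where}\quad D_e:=\sum_jw_{e,j}y_{e,j}-y_ef_e(y_e).$$

If $y_e>\tau_e'$, then $f_e(y_e)=\bar f_e\ge\pi_e$. Hence $D_e\le\sum_{j:\,q_j\bar f_e\le2L}\lambda q_j\bar f_e$, and these edges contribute at most $\chi\,\mathrm{Eq}$ in total.

If $y_e\le\tau_e'$, write $z=f_e(y_e)$, so that $D_e=y_e(2\pi_e-z)$. Suppose that $D_e>0$. Then $e$ carries a ramp and $2\pi_e>z\ge0$. Thus $y_e\le\tau_e+z/a_e$ and $x_e\ge\tau_e+\pi_e/a_e$, which gives
$$D_e\le\Big(\tau_e+\frac z{a_e}\Big)(2\pi_e-z)\le2\tau_e\pi_e+\frac{\pi_e^2}{a_e}\le\tau_e\pi_e+x_e\pi_e .$$
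With (7), we conclude that $2\,\mathrm{Eq}-\mathrm{Opt}\le(1+\sigma+\chi)\mathrm{Eq}$. □

**Theorem 3.** *For $k$ commodities and non-negative, continuous, non-decreasing, piecewise linear travel times with $K$ pieces in total,*
$$\int_0^\infty\Big(1-\frac1{\mathrm{PoA}(\lambda)}\Big)\frac{d\lambda}\lambda\le40\,kK .$$

**Proof.** Let $\gamma:=\ln(\Phi/\lambda)$, so that $\dot\gamma=\beta-1\ge0$ and $L=\beta\mathrm e^\gamma$. Define
$$\psi(z):=\sum_{(e,j):\ q_j\bar f_e\le8\mathrm e^z}q_j\bar f_e\,\mathrm e^{-z}.$$
If $\beta\le4$, then $\chi\le\psi(\gamma)$. We claim that
$$1-1/\mathrm{PoA}\le2\sigma+2\psi(\gamma)\,\dot\gamma .$$
This follows from Lemma 7 in three cases.

- If $\beta>4$, then $\sigma\ge1-2/\beta>1/2$, so the right side exceeds one.
- If $3/2\le\beta\le4$, then $2\dot\gamma\ge1$, so the right side is at least $\sigma+\chi$.
- If $\beta<3/2$, then $\psi(\gamma)\ge2/\beta-1\ge1/(2\beta)$. So the right side is at least $1-1/\beta\ge1-1/\mathrm{PoA}$.

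There are at most $2kK$ pairs $(e,j)$. Each contributes at most $2$ to $\int\sigma\,du$ and at most $8$ to $\int\psi(z)\,dz$. As $\gamma$ is non-decreasing, the integral in the theorem is at most $2kK(4+16)$. □

Linear growth in $K$ is necessary. For affine travel times $\mathrm{PoA}\le4/3$ by [10], so $1-1/\mathrm{PoA}\ge\frac34\ln\mathrm{PoA}$. Theorem 2 for $K$ parallel edges then gives the lower bound $\Omega(K)$.

## 5. Polynomial Travel Times

In this section $p\ge1$ is an integer and $f_e(x)=\sum_{r=0}^pa_{e,r}x^r$ with $a_{e,r}\ge0$. We put $N:=km$. Constants hidden in $O(\cdot)$ depend only on $p$.

### 5.1. Degree Shares of the Optimum

For an optimal flow $\mathbf y$, define the *share of degree $r$* as
$$\mu_r:=\frac1{\mathrm{Opt}}\sum_ea_{e,r}\,y_e^{r+1}.$$
The shares sum to one. By strict convexity, $y_e$ is unique whenever $f_e$ is not constant. So the shares depend only on $\lambda$, and by compactness they are continuous.

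The flow $\mathbf y$ is an equilibrium for the marginal travel times $f_e^*(x)=\sum_r(r+1)a_{e,r}x^r$, whose minimum potential is $\mathrm{Opt}$. Let $\Gamma:=\ln(\mathrm{Opt}/\lambda)$. Lemma 1, applied to the functions $f_e^*$, shows that
$$\dot\Gamma=\sum_rr\mu_r\tag{8}$$
and that $\dot\Gamma$ is $p(p+1)$-Lipschitz.

The next lemma charges the inefficiency to demands at which the optimum mixes different degrees.

**Lemma 8.** $\displaystyle\mathcal A\le\int(\mathrm{PoA}-1)\,du\le1+p\sum_{r<r'}\int\mu_r\mu_{r'}\,du .$

**Proof.** Let $\rho:=\Phi/\mathrm{Opt}\in(0,1]$. Then $\dot\rho=\mathrm{PoA}-\rho(1+\dot\Gamma)$. Evaluating the potential at $\mathbf y$ gives $\rho\le\sum_r\mu_r/(r+1)$. Hence
$$\mathrm{PoA}-1\le\dot\rho+\Big(\sum_r\frac{\mu_r}{r+1}\Big)\Big(\sum_r(r+1)\mu_r\Big)-1=\dot\rho+\sum_{r<r'}\frac{(r'-r)^2}{(r+1)(r'+1)}\,\mu_r\mu_{r'} .$$
Each coefficient in the last sum is at most $p$. The integral of $\dot\rho$ over any bounded interval is at most one. □

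**Lemma 9.** *For each $r$ there is a function $\varphi_r$ with $\mu_r\le\varphi_r(\Gamma-ru)$ that is a sum of at most $N$ translates of $z\mapsto(p+1)^2\mathrm e^{-|z|/(p+1)}$. In particular, $\int\varphi_r=O(N)$.*

**Proof.** The share $\mu_r$ is the sum of the quantities $g:=a\,y_{e,j}\,y_e^r/\mathrm{Opt}$ over the pairs $(e,j)$ with $a:=a_{e,r}>0$. Fix such a pair, and let $Q:=a(\lambda q_j)^{r+1}/\mathrm{Opt}$. Then $\ln Q=\ln(aq_j^{r+1})-(\Gamma-ru)$. So it suffices to show that $g\le(p+1)^2\mathrm e^{-|\ln Q|/(p+1)}$.

Since $y_{e,j}\le\lambda q_j$, we have
$$g\le Q^{1/(r+1)}\big(ay_e^{r+1}/\mathrm{Opt}\big)^{r/(r+1)}\le Q^{1/(r+1)}.$$
This settles the case $Q\le1$.

Now let $Q>1$ and $z:=y_{e,j}/(\lambda q_j)$. We may assume $z\in(0,1]$. Then $e$ lies on a shortest path of commodity $j$ for the marginal travel times, so
$$\lambda q_j\,ay_e^r\le\sum_{e'}y_{e'}f^*_{e'}(y_{e'})\le(p+1)\mathrm{Opt}.$$
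This gives both $g\le(p+1)z$ and $Qz^r\le p+1$. Hence $z^{p+1}\le(p+1)/Q$ and $g\le(p+1)^2Q^{-1/(p+1)}$. □

### 5.2. Upper Bounds

**Theorem 4.** *Consider $k$ commodities and $m$ edges whose travel times are polynomials of degree at most $p$ with non-negative coefficients. Then* (i) $\mathcal A=O(km)$ *for $p\le2$,* (ii) $\mathcal A=O((km)^{3/2})$ *for $p=3$, and* (iii) $\mathcal A=O((km)^2)$ *for every fixed $p$.*

**Proof.** We bound the integrals in Lemma 8. For (iii), expand the product $\varphi_r(\Gamma-ru)\,\varphi_{r'}(\Gamma-r'u)$ into at most $N^2$ terms. By the triangle inequality, each term is at most $(p+1)^4\mathrm e^{-|(r'-r)u-c|/(p+1)}$ for some constant $c$. So each term has integral $O(1)$.

By (8), the function $\Gamma$ increases at rate at least $1-\mu_0$, and $\Gamma-pu$ decreases at rate at least $1-\mu_p$. Lemma 9 and a change of variables give
$$\int\big(\mu_0(1-\mu_0)+\mu_p(1-\mu_p)\big)\,du\le\int\varphi_0+\int\varphi_p=O(N).\tag{9}$$
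This covers all pairs $r<r'$ with $r=0$ or $r'=p$, which proves (i).

For (ii), let $p=3$. It remains to show that $\int_{-T}^T\mu_1\mu_2\,du=O(N^{3/2})$, uniformly in $T$. Put $\nu:=\mu_0+\mu_3$. By (8),
$$1-\mu_0\le\dot\Gamma\le3(1-\mu_0),\qquad1-\mu_3\le3-\dot\Gamma\le3(1-\mu_3).\tag{10}$$
Let $U$ be the open set of all $u\in(-T,T)$ with $1/2<\dot\Gamma<5/2$. On $(-T,T)\setminus U$ we have $\mu_0\ge1/2$ or $\mu_3\ge1/2$. There $\mu_1\mu_2$ is at most twice the integrand of (9). On $U$, both $1-\mu_0$ and $1-\mu_3$ exceed $1/6$, so (9) gives $\int_U\nu\,du=O(N)$.

For a connected component $I$ of $U$, let $\Delta_I:=\int_I(\mu_1\mu_2-\nu)\,du$. Call $I$ *heavy* if $\Delta_I>0$. We have shown that
$$\int_{-T}^T\mu_1\mu_2\,du\le O(N)+\sum_{I\text{ heavy}}\Delta_I .$$

**Claim 1.** There are $O(N)$ heavy components.

**Proof of Claim 1.** Since $\mu_1\mu_2\le1/4$, a heavy component $I$ contains a point with $\nu<1/4$. At that point $3/4<\dot\Gamma<9/4$ by (10). Unless $I=(-T,T)$, it also has an endpoint with $\dot\Gamma\in\{1/2,5/2\}$. As $\dot\Gamma$ is $12$-Lipschitz, $I$ contains an interval of length $1/48$ on which $\dot\Gamma\le3/4$ or $\dot\Gamma\ge9/4$. On this interval $\nu\ge1/4$. So $\int_I\nu\,du\ge1/192$, and the claim follows from $\int_U\nu\,du=O(N)$. △

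**Claim 2.** $\sum_{I\text{ heavy}}\Delta_I^2=O(N^2)$.

**Proof of Claim 2.** Let $\xi:=\Gamma-u$ and $\zeta:=2u-\Gamma$. Then $\xi+\zeta=u$, and (8) gives $\dot\xi\ge\mu_2-\mu_0$ and $\dot\zeta\ge\mu_1-\mu_3$. Put $\psi_1(z):=\min\{1,\varphi_1(z)\}$ and $\psi_2(z):=\min\{1,\varphi_2(-z)\}$. By Lemma 9, $\mu_1\le\psi_1(\xi)\le1$ and $\mu_2\le\psi_2(\zeta)\le1$. So both $\psi_1(\xi)\dot\xi$ and $\psi_2(\zeta)\dot\zeta$ are at least $\mu_1\mu_2-\nu$. For a heavy component $I=(u_0,u_1)$, this yields
$$\int_{\xi(u_0)}^{\xi(u_1)}\psi_1\ge\Delta_I>0,\qquad\int_{\zeta(u_0)}^{\zeta(u_1)}\psi_2\ge\Delta_I>0 .$$
Hence the open rectangle $(\xi(u_0),\xi(u_1))\times(\zeta(u_0),\zeta(u_1))$ has mass at least $\Delta_I^2$ under the density $\psi_1(z_1)\psi_2(z_2)$. It lies in the strip $u_0<z_1+z_2<u_1$, so the rectangles of different components are disjoint. The whole plane has mass $O(N^2)$. △

The two claims and the Cauchy–Schwarz inequality give $\sum_{I\text{ heavy}}\Delta_I=O(N^{3/2})$. □

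The function $\mathrm{PoA}=\beta\rho$ is Lipschitz in $u$. So finiteness of $\mathcal A$ forces $\mathrm{PoA}\to1$ as $\lambda\to0$ and as $\lambda\to\infty$. Theorem 4 thus contains the convergence theorem of [3] for polynomial travel times and proportionally scaled demands. For a common exponent, we can also bound the width of the intermediate regime.

**Corollary 2.** *Let $f_e(x)=b_e+a_ex^p$ with $a_e,b_e\ge0$ and a common integer exponent $p\ge1$, and let $0<\varepsilon\le1$. The set of demands with $\mathrm{PoA}\ge1+\varepsilon$ has logarithmic length $O(km\log(2/\varepsilon))$. On every network as in Theorem 2, suitable coefficients make this length at least $(m-n+1)(\ln(1/\varepsilon)-O(1))$.*

**Proof.** Here $\mu_0+\mu_p=1$. Evaluating the potential at the optimum gives $\mathrm{Eq}\le(p+1)\Phi\le(1+p\mu_0)\mathrm{Opt}$. By (3) and (8),
$$\mathrm{Eq}(\lambda)\le\lambda\Phi'(\mathrm e^h\lambda)=\lambda\,\mathrm{Opt}'(\lambda)=(1+p\mu_p)\mathrm{Opt}(\lambda).$$
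So $\mathrm{PoA}\ge1+\varepsilon$ implies $\mu_0,\mu_p\ge\delta:=\varepsilon/p$. We have $\dot\Gamma=p\mu_p$ and $p-\dot\Gamma=p\mu_0$. By Lemma 9, the length of the set is therefore at most
$$\int\Big(\mu_p\min\Big\{1,\frac{\mu_0}\delta\Big\}+\mu_0\min\Big\{1,\frac{\mu_p}\delta\Big\}\Big)du\le\frac1p\sum_{r\in\{0,p\}}\int\min\Big\{1,\frac{\varphi_r(z)}\delta\Big\}\,dz .$$
The function $\min\{1,\cdot\}$ is subadditive, and each translate in Lemma 9 contributes $O(\log(2/\varepsilon))$. This proves the upper bound.

By (2), Pigou's network has $\mathrm{PoA}>1+\varepsilon$ for $1\le\lambda\le p\,\mathrm e^{-h}/((p+1)\varepsilon)$. The lower bound follows from the pointwise convergence in Lemma 6 and Fatou's lemma, applied at the Pigou points from the proof of Theorem 2. □

### 5.3. A Superlinear Lower Bound for Cubics

In the proof of Theorem 2, every term is responsible for only one Pigou point. With four different degrees, the terms of the two middle degrees can be used many times.

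**Theorem 5.** *For every integer $D\ge2$ there is an acyclic single-commodity network with $m=4D^2$ edges and $\mathcal A=\Omega(m^{3/2})$. Its travel times have the form $b_e+a_ex^{p_e}$ with $a_e,b_e\ge0$ and $p_e\in\{1,2,3\}$.*

**Proof.** Let $i,j,l$ range over $\{1,\dots,D\}$. Put $S:=7D$ and $S':=(2D+1)S$, and define
$$\alpha_{ij}:=iS'+jS,\qquad\omega_{ij}:=iS'+2jS .$$
The network has vertices $s$, $v_i$, $w_l$, $v_j'$ and $t$, and the following edges.

- For all $i,l$, an edge $(v_i,w_l)$ with travel time $M^{-iS'-l}x^2$.
- For all $l,j$, an edge $(w_l,v_j')$ with travel time $M^{jS+l}x$.
- For all $i,j$, two *gates* with label $(i,j)$, namely an edge $(s,v_i)$ and an edge $(v_j',t)$. Both have travel time $M^{\omega_{ij}-3D}(1+M^{-3\alpha_{ij}}x^3)$.

We claim that for all $i,j$ and all $l<D$, the point
$$(\alpha,\omega):=(\alpha_{ij}+2l+1,\ \omega_{ij}+3l+2)$$
is a Pigou point of type $(1,2)$.

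The terms of the gates with label $(i,j)$ have height at most $\omega_{ij}-3D+6l+3<\omega$. Consider a gate with another label $(i',j')$, and let $a=i-i'$ and $b=j-j'$. The larger of its two heights exceeds $\omega$ by at least
$$\max\{-aS'-2bS,\ 2aS'+bS\}-6D .$$
If $a=0$, then $b\ne0$ and the maximum is at least $S$. If $a\ne0$, it is at least $S'-2DS=S$. Since $S>6D$, the gate is closed.

Every open path therefore uses the two gates with label $(i,j)$ and passes through $v_i$, some $w_{l'}$, and $v_j'$. The term on $(v_i,w_{l'})$ has height $\omega+l-l'$. The term on $(w_{l'},v_j')$ has height $\omega+l'-l-1$. So the path is open exactly if $l'\in\{l,l+1\}$. For $l'=l$, its only term of height $\omega$ is quadratic. For $l'=l+1$, its only term of height $\omega$ is linear. This proves the claim.

The $D^2(D-1)$ points have distinct first coordinates, because $2l+1<S$ and $DS<S'$. Finally, $\mathcal A_{1,2}>0$. Indeed, on two parallel edges with travel times $x$ and $x^2$, the equilibrium satisfies $x_1=x_2^2$, whereas the unique optimum satisfies $2x_1=3x_2^2$. By Lemma 6, the total anarchy is $\Omega(D^3)$ for sufficiently large $M$. □
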